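\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Local Backward Stability and a Criterion for Approximate Controllability of Time-Fractional Heat Equations with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heat equations with a Caputo derivative of order $q\in(1/2,1)$ and multiplicative It\^o noise. Suppose that, on an open set $O$, the drift and the noise coefficients are bounded by a multiple of the modulus of the solution $y$, and that one noise coefficient satisfies $G_1y\ge cy^2$ with $c>0$. We prove that if $y$ vanishes almost surely on $O$ at a single time $T$, then it vanishes on $[0,T]\times O$. No information outside $O$ and no smoothness of the coefficients are needed. This uniqueness property fails for $q=1$, and it fails without noise. For zero initial data on $O$ we also obtain an interior Lipschitz estimate. We then consider impulsive delay systems with mixed Wiener and fractional Brownian noise, controlled from an open set $\omega$ with null boundary. Assume that the delay and impulse terms are bounded, that the drift is bounded outside $\omega$, and that the noise coefficients are $b_j(x)g_0(z)$, with $b_j$ continuous and $g_0$ Lipschitz of exactly linear growth. Then approximate controllability by adapted controls holds if and only if every $b_j$ vanishes outside $\overline\omega$. Otherwise, the reachable set is nowhere dense.
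\end{abstract}

\section{Introduction}

Diffusion equations with a fractional time derivative describe transport in media with memory. Their backward problem is much milder than that of the heat equation: the terminal state on the \emph{whole} domain determines the initial state with a loss of two derivatives \cite{SY}. See \cite{ZZ} for time-dependent coefficients. A terminal state known only on a subdomain, however, does not determine the solution even on that subdomain.

Memory also limits what a control can achieve. Such equations cannot be brought to rest \cite{LZ}, and localized controls that are bounded in time cannot steer every state to zero \cite{CEM}. Approximate controllability survives, since the linear deterministic equation has this property from every open set \cite{FY}.

For the stochastic heat equation of order one, a localized control in the drift gives null and approximate controllability when the linear noise coefficient does not depend on space \cite{Lu}, or is analytic on a torus \cite{LW}. Huang and Liu \cite{HL} showed that null controllability can fail for a smooth, compactly supported coefficient.

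Hakkar, Dhayal, Debbouche and Torres \cite{HDDT} asked whether the approximate controllability of a linear fractional system persists under Lipschitz nonlinearities, mixed noise, infinite delay and non-instantaneous impulses. Their argument uses uniform boundedness of the drift and of the Wiener coefficient, which excludes even the noise $z\,d\beta$. Moreover, their steering control contains stochastic integrals up to the end of the time interval, so it is not adapted in general. We study their question for adapted controls and unbounded noise coefficients, when the generator is the Laplacian and the control is localized.

We consider the system
\begin{equation}\label{sys}
\begin{cases}
{}^cD_t^qz=\Delta z+\one_\omega u+\mathbf F(t,z_t)+\displaystyle\sum_{j\ge1}\mathbf G_j(t,z_t)\frac{d\beta_j}{dt}
+\sigma(t)\frac{d\mathcal B^{\hat H}}{dt},& t\in\bigcup_{i=0}^m(s_i,t_{i+1}],\\
z(t)=\mathcal K_i(t,z_t),& t\in(t_i,s_i],\ 1\le i\le m,\\
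z(t)=\phi(t),& t\le0,
\end{cases}
\end{equation}
on a bounded connected open set $D\subset\R^n$, with Dirichlet conditions. Here $1/2<q<1$, the set $\omega\subset D$ is open and nonempty, and $0=s_0<t_1<s_1<\dots<s_m<t_{m+1}=T$. The case $m=0$ is allowed. As in \cite{HDDT}, the Caputo derivative restarts at each $s_i$, and $z_t=z(t+\cdot)$ is the history. The $\beta_j$ are independent Brownian motions, and $\mathcal B^{\hat H}$ is an independent $Q$-fractional Brownian motion with Hurst parameter $\hat H\in(1/2,1)$. The nonlinear terms have an instantaneous part and a delayed part:
\[
\mathbf F(t,z_t)=f(t,\cdot,z(t))+\mathcal F(t,z_t),\qquad
\mathbf G_j(t,z_t)=g_j(t,\cdot,z(t))+\mathcal G_j(t,z_t).
\]

Our main result is Theorem~\ref{main}. On any open set where the drift is dominated by the solution and the noise is comparable to it in the sense of (H4), the terminal state determines the entire past on that set, whatever happens elsewhere. The terminal state is understood as a random variable, not as one sample. As far as we know, this local backward uniqueness is new even for the noise $z\,d\beta$.

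The quantitative form of this result has consequences for \eqref{sys} when the delay and impulse terms are bounded. A noise of linear growth, in the sense of (H6), on any ball outside $\omega$ makes the reachable set nowhere dense, for every Lipschitz drift $f$ (Theorem~\ref{neg}). In contrast, linear growth inside $\omega$ is harmless (Theorem~\ref{pos}). For noise coefficients of product form, the two results give a necessary and sufficient condition (Corollary~\ref{iff}).

Some ingredients have precedents. Lemma~\ref{kernels} uses the freedom to prescribe the jet of a fractional derivative by means of distant values. This idea underlies the density theorems of Dipierro, Savin and Valdinoci \cite{DSV} and Bucur \cite{Bu}. Repeated testing against Brownian increments is used in \cite{HL}, and unique continuation for stochastic wave equations is studied in \cite{LL}. Acting only on a short final interval, as we do in Theorem~\ref{pos}, is a device of Bashirov and co-authors \cite{BG}.

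Section~\ref{s2} collects the tools, and Section~\ref{s3} shows that \eqref{sys} is well posed. Section~\ref{s4} proves the local backward estimate, which is applied to controllability in Section~\ref{s5}. Section~\ref{s6} treats an example, and Section~\ref{s7} lists what remains open.

\section{Preliminaries}\label{s2}

Let $(\Omega,\mathscr F,P)$ be a complete probability space. Let $\mathscr F_0$ be a $\sigma$-algebra that contains the null sets and is independent of the noises, and let $\mathscr F_t$ be generated by $\mathscr F_0$ and the noises up to time $t$. The history $\phi$ is $\mathscr F_0$-measurable, and $\phi(0)\in L^2(\Omega;\mathcal Z)$, where $\mathcal Z=L^2(D)$. For a random function $X$ with values in $\R$ or $\ell^2$, we write
\[
\|X\|_U=\Big(\E\int_U|X|^2dx\Big)^{1/2},\qquad \|X\|=\|X\|_{\R^n}.
\]
We abbreviate $\sum_jG_j\,d\beta_j$ to $G\,d\beta$, and refer to \cite{DZ} for stochastic integration. With $E_{q,b}$ the Mittag-Leffler function, put
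\[
k_q(t)=t^{q-1}/\Gamma(q),\qquad e_0(r)=E_{q,1}(-r),\qquad e_1(r)=E_{q,q}(-r).
\]

\begin{Lemma}\label{ML}
The entire functions $e_0,e_1$ are bounded on a sector around $[0,\infty)$. For $r\ge0$ and $k\ge0$,
\[
e_0(r)\asymp(1+r)^{-1},\qquad e_1(r)\asymp(1+r)^{-2},\qquad |e_1^{(k)}(r)|\le C_k(1+r)^{-2-k}.
\]
\end{Lemma}

\begin{proof}
By \cite[Theorem 1.4]{Po}, on such a sector we have
\[
e_0(r)=\frac{r^{-1}}{\Gamma(1-q)}+O(|r|^{-2}),\qquad e_1(r)=-\frac{r^{-2}}{\Gamma(-q)}+O(|r|^{-3}).
\]
Both leading coefficients are positive. The function $e_0$ is completely monotone \cite{Pol} and nonconstant, and $e_1=-qe_0'$. Hence $e_0,e_1>0$ on $[0,\infty)$. Cauchy's inequalities give the bounds on the derivatives.
\end{proof}

\begin{Lemma}\label{volt}
Let $A\ge0$ and $S_A(t)=t^{q-1}e_1(At^q)$. For integrable $\rho$, the equation $p=k_qp_0+k_q*(\rho-Ap)$ has the unique integrable solution $p=S_Ap_0+S_A*\rho$. Likewise, let $a,b$ be predictable, with $a$ square integrable and $b$ bounded in mean square. Then
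\[
x(t)=x_0+\int_0^tk_q(t-r)\big[(a-Ax)\,dr+b\,d\beta\big]
\]
is equivalent, for processes bounded in mean square, to
\[
x(t)=e_0(At^q)x_0+\int_0^tS_A(t-r)\big[a\,dr+b\,d\beta\big].
\]
\end{Lemma}

\begin{proof}
The power series give $S_A=k_q-Ak_q*S_A$ and $e_0(At^q)=1-A\int_0^tS_A$. Convolve the equations with $AS_A$, or the formulas with $Ak_q$, and use the ordinary and stochastic Fubini theorems.
\end{proof}

Let $\mathcal P$ be the Dirichlet Laplacian in $\mathcal Z$, and set $\mathcal T_q(t)=e_0(-t^q\mathcal P)$ and $\mathcal S_q(t)=t^{q-1}e_1(-t^q\mathcal P)$. Their operator norms are at most $C$ and $Ct^{q-1}$, respectively.

\begin{Lemma}[See \cite{FY,SY}]\label{ucp}
Let $O\subset D$ be open and nonempty, and let $v\in\mathcal Z$. If $\mathcal S_q(t)v=0$ on $O$ for all $t$ in an open interval, then $v=0$. The same holds for $\mathcal T_q$. Consequently, for every $\varepsilon>0$, the vectors $\int_0^\varepsilon\mathcal S_q(\tau)\one_\omega u(\tau)d\tau$, with $u\in L^2(0,\varepsilon;\mathcal Z)$, are dense in $\mathcal Z$.
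\end{Lemma}

\begin{proof}
By analyticity, the vanishing holds for all $t>0$. The Laplace transform gives $(s^q-\mathcal P)^{-1}v=0$ on $O$ for $s>0$. Continuing the resolvent and taking residues, we see that every eigenprojection of $v$ vanishes on $O$. Eigenfunctions are real analytic in $D$, so $v=0$. The density follows by duality.
\end{proof}

Finally, for a separable Hilbert space $X$, let
\[
\Pi:L^2(\Omega;X)\longrightarrow L^2_{\rm pred}((0,T)\times\Omega;X)
\]
be the adjoint of the It\^o isometry $\varphi\mapsto\int_0^T\varphi\,d\beta_1$. It commutes with deterministic bounded operators and with Bochner integrals. Moreover,
\begin{equation}\label{Pi}
\int_0^T\E\|(\Pi Y)(s)\|_X^2ds\le\E\|Y\|_X^2,\qquad \Pi\int_0^TG\,d\beta=G_1,
\end{equation}
and $\Pi Y=0$ on $(t,T)$ whenever $Y$ is $\mathscr F_t$-measurable.

\section{Solvability Results}\label{s3}

Let $\mathcal X$ be the Banach space of predictable $\mathcal Z$-valued processes on $[0,T]$ with $\sup_t\|z(t)\|_D<\infty$. Its elements are extended by $\phi$ to negative times. The standing assumptions on \eqref{sys} are as follows.

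\begin{Hypothesis}[H1]
The maps $f:[0,T]\times D\times\R\to\R$ and $g=(g_j):[0,T]\times D\times\R\to\ell^2$ are Borel and uniformly Lipschitz in the last variable. The functions $f(\cdot,\cdot,0)$ and $g(\cdot,\cdot,0)$ are bounded.
\end{Hypothesis}

\begin{Hypothesis}[H2]
For $z\in\mathcal X$, the processes $\mathcal F(t,z_t)$, $\mathcal G(t,z_t)$ and $\mathcal K_i(t,z_t)$ are predictable and bounded in $\|\cdot\|_D$. There are $L_0>0$ and $L_{\mathcal K}<1$ such that
\begin{align*}
\|\mathcal F(t,z_t)-\mathcal F(t,z'_t)\|_D+\|\mathcal G(t,z_t)-\mathcal G(t,z'_t)\|_D&\le L_0\sup_{0\le r\le t}\|z(r)-z'(r)\|_D,\\
\|\mathcal K_i(t,z_t)-\mathcal K_i(t,z'_t)\|_D&\le L_{\mathcal K}\sup_{0\le r\le t}\|z(r)-z'(r)\|_D.
\end{align*}
\end{Hypothesis}

\begin{Hypothesis}[H3]
The function $\sigma$ is deterministic, measurable, and bounded in the $Q$-Hilbert--Schmidt norm.
\end{Hypothesis}

The second moment of $\int_0^t\Theta\,d\mathcal B^{\hat H}$ is at most $2\hat Ht^{2\hat H-1}$ times the integral of the squared $Q$-Hilbert--Schmidt norm of the deterministic integrand $\Theta$; see \cite[Lemma 1]{HDDT}. Since $q>1/2$, the processes
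\[
Z_i(t)=\int_{s_i}^t\mathcal S_q(t-r)\sigma(r)\,d\mathcal B^{\hat H}(r)
\]
are therefore continuous in mean square. A control $u$ is \emph{admissible} if it is predictable and $\int_0^T\|u(t)\|_D^2dt<\infty$.

\begin{Definition}
A process $z\in\mathcal X$ is a mild solution of \eqref{sys} if $z(0)=\phi(0)$, if $z(t)=\mathcal K_i(t,z_t)$ on each $(t_i,s_i]$, and if on each $(s_i,t_{i+1}]$
\begin{equation}\label{mild}
z(t)=\mathcal T_q(t-s_i)z(s_i)+Z_i(t)+\int_{s_i}^t\mathcal S_q(t-r)\big[(\one_\omega u+\mathbf F(r,z_r))\,dr+\mathbf G(r,z_r)\,d\beta\big].
\end{equation}
\end{Definition}

\begin{Theorem}\label{wp}
Under {\rm(H1)--(H3)}, system \eqref{sys} has a unique mild solution for each admissible control.
\end{Theorem}

\begin{proof}
We use the usual contraction argument on successive intervals. On $(t_i,s_i]$, the map $z\mapsto\mathcal K_i(\cdot,z_\cdot)$ is a contraction by (H2). On $(s_i,t_{i+1}]$, the right side of \eqref{mild} is adapted and continuous in mean square, so it has a predictable version. In the norm $\sup_te^{-bt}\|z(t)\|_D$, its Lipschitz constant is at most
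\[
C\int_0^T\tau^{q-1}e^{-b\tau}d\tau+C\Big(\int_0^T\tau^{2q-2}e^{-2b\tau}d\tau\Big)^{1/2}.
\]
This is less than $1/2$ for large $b$.
\end{proof}

\section{Local Backward Stability}\label{s4}

In this section $O\subset\R^n$ is a bounded open set. No boundary condition is imposed.

\begin{Definition}\label{loc}
Let $y$, $F$ and $G=(G_j)$ be predictable processes that are bounded on $[0,T]$ in the norm $\|\cdot\|_O$, and let $y_0=y(0)$. We call $y$ a \emph{local solution on $O$} if, for each $t\in[0,T]$ and $\varphi\in C_c^\infty(O)$, almost surely
\begin{equation}\label{weak}
\langle y(t),\varphi\rangle=\langle y_0,\varphi\rangle+\int_0^tk_q(t-r)\Big[\big(\langle y,\Delta\varphi\rangle+\langle F,\varphi\rangle\big)dr+\langle G,\varphi\rangle\,d\beta\Big].
\end{equation}
\end{Definition}

Expanding in eigenfunctions and using Lemma~\ref{volt}, we see that $z-Z_m$ is a local solution, with initial time $s_m$, on every open subset of $D\setminus\omega$.

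\begin{Hypothesis}[H4]
There are constants $L,c>0$, a $1$-Lipschitz function $\Psi:\R\to\R$ with $\Psi(0)=0$, and a measurable $h\ge0$ with $\bar h=\sup_t\|h(t)\|_O<\infty$, such that
\[
|F|+|G|\le L|y|+h,\qquad G_1\Psi(y)\ge cy^2-h^2\qquad\text{a.e. on }(0,T)\times O\times\Omega.
\]
\end{Hypothesis}

The basic case is $h=0$ and $\Psi(y)=y$. It includes $F=a(t,x)y$ and $G_1=b(t,x)y$ with arbitrary bounded predictable coefficients such that $b\ge c$.

The idea of the proof is the following. The noise injected at time $s$ starts a solution with source $G_1(s)$, and $\Pi$ isolates this solution. We recover $G_1(s)$ from its value at time $T$, up to errors that involve $y$ at later times on a slightly larger set. By (H4), $G_1(s)$ controls $y(s)$, so the procedure can be repeated. For the repetition to converge, the localization error must vanish to high order at time $s$. The next lemma arranges this.

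Write $S(\tau,\xi)=\tau^{q-1}e_1(\tau^q|\xi|^2)$, and let $S(\tau)$ denote the corresponding Fourier multiplier on $\R^n$.

\begin{Lemma}\label{kernels}
Let $N\ge1$ be an integer, $0<d\le1$ and $0<a\le T$. There are distributions $p_0^a$, $p^a(\tau)$ and $\rho^a(\tau)$, for $0<\tau\le a$, supported in $\{|x|\le d\}$, such that
\begin{equation}\label{k0}
p^a(a)=\delta_0,\qquad
\widehat{p^a}(\tau,\xi)=S(\tau,\xi)\widehat{p_0^a}(\xi)+\int_0^\tau S(\tau-\tau',\xi)\widehat{\rho^a}(\tau',\xi)\,d\tau'.
\end{equation}
Their Fourier transforms are continuous in $(a,\tau,\xi)$. With $\theta=\tau/a$ and $C=C(n,q,T,N)$, they satisfy
\begin{align}
|\widehat{p_0^a}|&\le Ca^{1-q}(d^{-2}+|\xi|^2)^2,\label{k1}\\
|\widehat{\rho^a}|&\le Cd^{-9}\theta^{q-1}(1-\theta)^N,\label{k2}\\
|\widehat{p^a}|&\le C\theta^{q-1}\min\Big\{\theta^{-2q},\big(1+a^q(d^{-2}+|\xi|^2)\big)^2\Big\}+Cd^{-9}\theta^{q-1}(1-\theta)^N.\label{k3}
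\end{align}
\end{Lemma}

It is essential that the power of $d$ does not depend on $N$.

\begin{proof}
\emph{Step 1. Truncation of the exact kernel.} Let $K_0$ and $K(\tau)$ be the tempered distributions with Fourier transforms
\[
\widehat K_0=\frac1{S(a,\xi)},\qquad
\widehat K(\tau)=\frac{S(\tau,\xi)}{S(a,\xi)}=\theta^{q-1}\frac{e_1(\theta^qa^q|\xi|^2)}{e_1(a^q|\xi|^2)}.
\]
Then $K(a)=\delta_0$ and $K=k_qK_0+k_q*\Delta K$, with convolution in $\tau$. Lemma~\ref{ML} gives
\begin{equation}\label{Kb}
|\widehat K_0|\le Ca^{1-q}(1+|\xi|^2)^2,\qquad
|\widehat K(\tau)|\le C\theta^{q-1}\min\{\theta^{-2q},(1+a^q|\xi|^2)^2\}.
\end{equation}
The same lemma shows that, uniformly in $\theta\le1$ and $a\le T$, the functions $(\theta\partial_\theta)^je_1(\theta^qa^q|\xi|^2)$ are symbols of order $0$, and $1/e_1(a^q|\xi|^2)$ is a symbol of order $4$. Hence
\[
|\nabla_\xi^{i}(\theta\partial_\theta)^j\widehat K(a\theta)|\le C_{i,j}\,\theta^{q-1}(1+|\xi|)^{4-i}.
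\]
Integrating by parts $n+5+l$ times in $\xi$, we find that $K$ is smooth for $x\ne0$, with
\begin{equation}\label{off}
|\nabla_x^l(\theta\partial_\theta)^jK(a\theta,x)|\le C_{l,j}\,\theta^{q-1}|x|^{-n-5-l}.
\end{equation}

Fix a smooth function $\psi_1$, supported in the unit ball and equal to $1$ for $|x|\le1/2$. Put $\psi(x)=\psi_1(x/d)$. Then
\[
\psi K=k_q\psi K_0+k_q*\big(\Delta(\psi K)+\rho_0\big),\qquad \rho_0=-2\nabla\psi\cdot\nabla K-K\Delta\psi.
\]
The function $\rho_0$ is supported in $\{d/2\le|x|\le d\}$, so \eqref{off} yields
\begin{equation}\label{rho0}
\|(\theta\partial_\theta)^j\rho_0(a\theta)\|_{L^1}+\|(\theta\partial_\theta)^j\Delta\rho_0(a\theta)\|_{L^1}\le C_jd^{-9}\theta^{q-1}.
\end{equation}
Multiplication by $\psi$ convolves Fourier transforms with $(2\pi)^{-n}\widehat\psi$, and $\int|\widehat\psi|(1+d^2|\xi|^2)^2d\xi\le C$. By \eqref{Kb}, the distribution $p_0^a=\psi K_0$ therefore satisfies \eqref{k1}, and $|\widehat{\psi K}|$ is bounded by the first term of \eqref{k3}.

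\emph{Step 2. Removal of the jet of $\rho_0$ at $\tau=a$.} For $\varphi\in C_c^\infty(1/4,1/2)$, the Caputo derivative $D^q\varphi$ is smooth on $[0,1]$, and
\[
(D^q\varphi)^{(i)}(1)=\frac1{\Gamma(-q-i)}\int(1-s)^{-q-1-i}\varphi(s)\,ds.
\]
Since $q$ is not an integer, these functionals of $\varphi$ are linearly independent. We can thus fix $\varphi_0,\dots,\varphi_{N-1}\in C_c^\infty(1/4,1/2)$ with $(D^q\varphi_j)^{(i)}(1)=\delta_{ij}$ for $0\le i,j<N$. Define
\begin{gather*}
c_j(x)=-\partial_\theta^j\big[\rho_0(a\theta,x)\big]_{\theta=1},\qquad
p^a(\tau)=\psi K(\tau)+a^q\sum_{j<N}\varphi_j(\theta)c_j,\\
\rho^a(\tau)=\rho_0(\tau)+\sum_{j<N}\big[(D^q\varphi_j)(\theta)\,c_j-a^q\varphi_j(\theta)\,\Delta c_j\big].
\end{gather*}
Then $p^a(a)=\delta_0$ and $p^a=k_qp_0^a+k_q*(\Delta p^a+\rho^a)$. Lemma~\ref{volt} gives \eqref{k0}.

By \eqref{rho0}, the $L^1$ norms of $c_j$ and $\Delta c_j$ are at most $Cd^{-9}$. This proves \eqref{k3}, and also \eqref{k2} for $\theta\le1/2$. On $[1/2,1]$, the $N$th derivative of $\theta\mapsto\rho^a(a\theta)$ has $L^1$ norm at most $Cd^{-9}$. By construction, the derivatives of orders $0,\dots,N-1$ vanish at $\theta=1$. Taylor's formula completes the proof of \eqref{k2}.
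\end{proof}

\begin{Theorem}\label{main}
Let $1/2<q<1$, and let $y$ be a local solution on $O$ that satisfies {\rm(H4)}.
\begin{enumerate}
\item[\rm(a)] For each open $O'\Subset O$, there is $C$ such that, for all $\nu\in(0,1]$,
\begin{equation}\label{est1}
\Big(\int_0^T\|y(t)\|_{O'}^2dt\Big)^{1/2}\le C\nu^{-8}\big(\|y(T)\|_O+\bar h\big)+C\nu\|y_0\|_O.
\end{equation}
\item[\rm(b)] For each $\chi_0\in C_c^\infty(O)$ and $0<\gamma<2-1/q$, there is $C$ such that
\begin{equation}\label{est2}
\sup_{0\le t\le T}\|\chi_0y(t)\|+\big(\E\|\chi_0y(T)\|_{H^\gamma}^2\big)^{1/2}\le C\big(\|y(T)\|_O+\|y_0\|_O+\bar h\big).
\end{equation}
\item[\rm(c)] If $h=0$ and $y(T)=0$ on $O$ almost surely, then for every $t\in[0,T]$ we have $y(t)=0$ on $O$ almost surely.
\end{enumerate}
The constants depend only on $n,q,T,L,c,O$, and on $O'$ or $(\chi_0,\gamma)$.
\end{Theorem}

\begin{proof}
We take $N=38$ in Lemma~\ref{kernels}. The proof has six steps.

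\emph{Step 1. Localization and weights.} Let $U$ be open and $0<d\le1$. Put $U_i=\{x:\operatorname{dist}(x,U)<id\}$, and suppose that $U_4\subset O$. Choose $\zeta\in C_c^\infty(U_1)$ equal to $1$ on $U$, and $\chi\in C_c^\infty(U_4)$ equal to $1$ on $U_3$. We take both with values in $[0,1]$ and with derivatives of order $l$ bounded by $C_ld^{-l}$. Set
\[
Y=\chi y,\qquad \widetilde F=\chi F+y\Delta\chi-2\operatorname{div}(y\nabla\chi),\qquad \mu(t)=\|y(t)\|_{U_4}+\bar h.
\]
Testing \eqref{weak} with $\chi e^{-ix\cdot\xi}$ and applying Lemma~\ref{volt}, we obtain on $\R^n$
\begin{equation}\label{Y}
Y(t)=Y^0(t)+Y^1(t),\quad Y^0(t)=e_0(-t^q\Delta)\chi y_0,\quad Y^1(t)=\int_0^tS(t-r)\big[\widetilde F\,dr+\chi G\,d\beta\big].
\end{equation}
By (H4), for almost every $t$,
\begin{equation}\label{src}
\|Y\|+\|\chi F\|+\|\chi G\|\le C\mu,\qquad(\E\|\widetilde F\|_{H^{-1}}^2)^{1/2}\le Cd^{-2}\mu.
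\end{equation}

Let $\lambda\ge1$ and $\eta,\varepsilon\in(0,1]$, with $\varepsilon^{q/2}\le d$. For $0<\tau\le T$, define
\[
w(\tau)=\tau^{q-1}(\tau+\varepsilon)^{\frac14-2q},\qquad
W(\tau)=w(\tau)\Big(\frac{T+1}{\tau+\eta}\Big)^\lambda,\qquad B=\Big(\frac{T+1}\eta\Big)^\lambda.
\]
Then $w\le W\le Bw$ and $\|w\|_{L^2(0,T)}\le C\varepsilon^{-q-1/4}$. We use the weighted norms
\[
[X]_V^2=\int_0^TW(T-t)^2\|X(t)\|_V^2dt,\qquad[\mu]^2=\int_0^TW(T-t)^2\mu(t)^2dt.
\]

Let $\mathcal Q$ be the Fourier projection onto $\{|\xi|\ge\varepsilon^{-q/2}\}$. Fix an even, nonnegative mollifier $J$ of integral one, supported in the unit ball. Let $\Lambda$ be convolution with $\ell^{-n}J(\cdot/\ell)$, where $\ell=c_0\varepsilon^{q/2}$. The number $c_0\in(0,1]$ will be fixed in Step~4 in terms of $n,L,c$ only. All constants below are independent of $U,d,\lambda,\eta,\varepsilon$.

\emph{Step 2. The low frequencies of the noise coefficient.} We show that
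\begin{equation}\label{low}
[\Lambda(\chi G_1)]_{U_1}\le C\big(\lambda^{-1/6}+d^{-9}(\eta^{1/2}+\lambda^{-N})\big)[\mu]+CB\varepsilon^{-4}\|y(T)\|_O.
\end{equation}
Take jointly measurable versions of
\[
v(s,t)=(\Pi Y(t))(s),\qquad v_F(s,t)=(\Pi(\chi F(t)))(s),\qquad\widetilde v_F(s,t)=(\Pi\widetilde F(t))(s).
\]
By \eqref{Pi} and \eqref{src},
\begin{equation}\label{bessel}
\int_0^t\big(\|v(s,t)\|^2+\|v_F(s,t)\|^2\big)ds\le C\mu(t)^2,\qquad\int_0^T\|v(s,T)\|^2ds\le\|y(T)\|_O^2.
\end{equation}
Applying $\Pi$ to \eqref{Y} removes the initial value. For each $t$ and almost every $s<t$, it gives
\[
v(s,t)=S(t-s)\chi G_1(s)+\int_s^tS(t-r)\widetilde v_F(s,r)\,dr.
\]
Put $a=T-s$. This formula, \eqref{k0} and Fubini's theorem imply, for almost every $s$,
\begin{equation}\label{green}
\begin{split}
\Lambda p_0^a\star v(s,T)+\int_s^T&\Lambda\rho^a(T-t)\star v(s,t)\,dt\\
&=\Lambda(\chi G_1(s))+\int_s^T\Lambda p^a(T-t)\star\widetilde v_F(s,t)\,dt,
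\end{split}
\end{equation}
where $\star$ is convolution in space. The integrals converge because $\Lambda$ is smoothing and $\tau^{q-1}$ is square integrable. The kernel $\Lambda p^a$ is supported in $\{|x|\le2d\}$, and $\widetilde F=\chi F$ on $U_3$. On $U_1$, we may therefore replace $\widetilde v_F$ by $v_F$ in \eqref{green}.

We now bound the $L^2$ operator norms of the three convolutions. Recall that $d^{-2}\le\varepsilon^{-q}$ and $|\widehat J(\ell\xi)|\le C(1+\varepsilon^q|\xi|^2)^{-2}$. By \eqref{k1},
\begin{equation}\label{op0}
W(a)\|\Lambda p_0^a\|_{\rm op}\le CW(a)a^{1-q}\varepsilon^{-2q}\le CB\varepsilon^{-4}.
\end{equation}
After multiplication by $|\widehat J(\ell\xi)|$, the minimum in \eqref{k3} is at most
\[
C\min\{(a/\tau)^{2q},(1+a/\varepsilon)^{2q}\}\le C\Big(\frac{a+\varepsilon}{\tau+\varepsilon}\Big)^{2q}.
\]
Also, $\theta^{q-1}w(a)/w(\tau)=\big((\tau+\varepsilon)/(a+\varepsilon)\big)^{2q-1/4}\le1$. It follows that
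\[
\frac{W(a)}{W(\tau)}\big(\|\Lambda p^a(\tau)\|_{\rm op}+\|\Lambda\rho^a(\tau)\|_{\rm op}\big)
\le C\Big[\Big(\frac{a+\varepsilon}{\tau+\varepsilon}\Big)^{1/4}+d^{-9}(1-\theta)^N\Big]\Big(\frac{\tau+\eta}{a+\eta}\Big)^\lambda=:\Xi(a,\tau).
\]
H\"older's inequality, with exponents $3/2$ and $3$, gives
\[
\int_0^a\Big(\frac{a+\varepsilon}{\tau+\varepsilon}\Big)^{1/2}\Big(\frac{\tau+\eta}{a+\eta}\Big)^{2\lambda}d\tau
\le\big(4(a+\varepsilon)\big)^{2/3}\Big(\frac{a+\eta}{6\lambda}\Big)^{1/3}\le C\lambda^{-1/3}.
\]
Furthermore,
\[
\int_0^a(1-\theta)^{2N}\Big(\frac{\tau+\eta}{a+\eta}\Big)^{2\lambda}d\tau\le\eta+C\lambda^{-2N}.
\]
Indeed, the integral is at most $\eta$ if $a<\eta$. If $a\ge\eta$, the integrand is at most $(1-\theta)^{2N}e^{-\lambda(1-\theta)}\le C\lambda^{-2N}$. Hence
\[
\Xi_*^2:=\sup_a\int_0^a\Xi(a,\tau)^2d\tau\le C\big(\lambda^{-1/3}+d^{-18}(\eta+\lambda^{-2N})\big).
\]
From \eqref{green}, \eqref{op0} and the Cauchy--Schwarz inequality, we obtain
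\begin{align*}
W(T-s)^2\|\Lambda(\chi G_1(s))\|_{U_1}^2
&\le CB^2\varepsilon^{-8}\|v(s,T)\|^2\\
&\quad+C\,\Xi_*^2\int_s^TW(T-t)^2\big(\|v(s,t)\|^2+\|v_F(s,t)\|^2\big)dt.
\end{align*}
Integrating in $s$ and using \eqref{bessel} proves \eqref{low}.

\emph{Step 3. The high frequencies of the solution.} Put $\alpha=q/2-1/4\in(0,1/4)$. We show that
\begin{equation}\label{high}
[\mathcal QY]_{\R^n}\le CB\big(d^{-2}\varepsilon^\alpha[\mu]+\varepsilon^{-4}\|y(T)\|_O+\varepsilon^{1/2}\|y_0\|_O\big).
\end{equation}
By Lemma~\ref{ML}, the norms of $\mathcal QS(\tau)$ from $L^2$ to $L^2$ and from $H^{-1}$ to $L^2$ are bounded, respectively, by constant multiples of
\[
\kappa_0(\tau)=\varepsilon^{2q}\tau^{q-1}(\tau+\varepsilon)^{-2q},\qquad
\kappa_1(\tau)=\varepsilon^{3q/2}\tau^{q/2-1}(\tau+\varepsilon)^{-3q/2}.
\]
Direct computation on $(0,T)$ gives
\begin{gather}
\|\kappa_0\|_{L^2}\le C\varepsilon^{q-1/2},\qquad\|\kappa_1\|_{L^1}\le C\varepsilon^{q/2},\label{near}\\
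\|\kappa_0/w\|_{L^\infty}\le\varepsilon^{2q-1/4},\qquad
\|\kappa_1/w\|_{L^2}=\varepsilon^{3q/2}\|\tau^{-q/2}(\tau+\varepsilon)^\alpha\|_{L^2}\le C\varepsilon^{3q/2}.\label{far}
\end{gather}
Write $\check\mu(\tau)=\mu(T-\tau)$. By \eqref{Y}, \eqref{src} and the It\^o isometry,
\begin{equation}\label{Y1}
\|\mathcal QY^1(T-\tau)\|\le Cd^{-2}\int_\tau^T\kappa_1(r-\tau)\check\mu(r)\,dr+C\Big(\int_\tau^T\kappa_0(r-\tau)^2\check\mu(r)^2dr\Big)^{1/2}.
\end{equation}
Let $R$ be the right side at $\tau=0$. By \eqref{far},
\begin{equation}\label{R}
\|w\|_{L^2}R\le C\varepsilon^{-q-1/4}\big(d^{-2}\varepsilon^{3q/2}+\varepsilon^{2q-1/4}\big)\|w\check\mu\|_{L^2}\le Cd^{-2}\varepsilon^\alpha[\mu].
\end{equation}
Split both integrals in \eqref{Y1} at $r=2\tau$. For $r>2\tau$, we have $\kappa_i(r-\tau)\le C\kappa_i(r)$, so these parts are at most $CR$. For $r\le2\tau$, we have $w(\tau)\le Cw(r)$, so Young's inequality and \eqref{near} apply after multiplication by $w(\tau)$. Together with \eqref{R}, this gives
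\[
\Big(\int_0^Tw(T-t)^2\|\mathcal QY^1(t)\|^2dt\Big)^{1/2}\le Cd^{-2}\varepsilon^\alpha[\mu].
\]

It remains to treat $Y^0$. For $t\le T/2$, we have $w(T-t)\le C$ and
\[
\|\mathcal QY^0(t)\|\le C(1+(t/\varepsilon)^q)^{-1}\|y_0\|_O.
\]
Since $2q>1$, these times contribute at most $C\varepsilon^{1/2}\|y_0\|_O$. For $t\ge T/2$, Lemma~\ref{ML} yields
\[
\|\mathcal QY^0(t)\|\le C\|\mathcal QY^0(T)\|\le C(\|y(T)\|_O+R).
\]
Using \eqref{R} once more, and then $W\le Bw$, we obtain \eqref{high}.

\emph{Step 4. The noise coefficient controls the solution.} Fix $t$ outside a null set, and put $\varphi=\zeta\Psi(Y(t))$. For $|x'|\le\ell$, the Lipschitz property of $\Psi$ and Plancherel's theorem give
\[
\|\varphi(\cdot-x')-\varphi\|\le\|Y(\cdot-x')-Y\|+C\ell d^{-1}\|Y\|\le Cc_0\mu+2\|\mathcal QY\|.
\]
The same bound then holds for $\|\varphi-\Lambda\varphi\|$. By (H4) and the symmetry of $\Lambda$,
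\begin{align*}
c\|y\|_U^2&\le\E\langle\Lambda(\chi G_1),\varphi\rangle+\E\langle\chi G_1,\varphi-\Lambda\varphi\rangle+\bar h^2\\
&\le C\mu\big(\|\Lambda(\chi G_1)\|_{U_1}+\|\mathcal QY\|+c_0\mu\big)+\bar h^2.
\end{align*}
Here $C$ depends only on $n$ and $L$. Fix $c_0$ so that $Cc_0/c\le1/64$. Taking square roots and using Young's inequality, we get
\begin{equation}\label{coer}
\|y\|_U\le\tfrac14\mu+C\big(\|\Lambda(\chi G_1)\|_{U_1}+\|\mathcal QY\|+\bar h\big).
\end{equation}
Note that $[\mu]\le[y]_{U_4}+CB\varepsilon^{-4}\bar h$. Combining \eqref{low}, \eqref{high} and \eqref{coer}, we conclude that there is $c_1>0$ with the following property. Whenever
\begin{equation}\label{small}
\lambda^{-1/6}+d^{-9}(\eta^{1/2}+\lambda^{-N})+Bd^{-2}\varepsilon^\alpha\le c_1,
\end{equation}
we have
\begin{equation}\label{step}
[y]_U\le\tfrac12[y]_{U_4}+CB\varepsilon^{-4}\big(\|y(T)\|_O+\bar h\big)+CB\varepsilon^{1/2}\|y_0\|_O.
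\end{equation}

\emph{Step 5. Iteration and proof of {\rm(a)}.} For $k\ge1$, choose
\[
d_k=k^{-2},\quad\lambda_k=k^{1/2},\quad\eta_k=k^{-38},\quad
B_k=\big((T+1)k^{38}\big)^{\sqrt k},\quad\varepsilon_k=\nu^2(k^5B_k)^{-1/\alpha}.
\]
Then $\varepsilon_k^{q/2}\le\varepsilon_k^\alpha\le d_k$, and the left side of \eqref{small} is at most $k^{-1/12}+3k^{-1}$. Moreover,
\[
B_k\varepsilon_k^{1/2}\le\nu,\qquad B_k\varepsilon_k^{-4}\le\nu^{-8}A_k,\qquad A_k=\exp\big(C\sqrt k\log(k+1)\big).
\]
The corresponding weights $W_k$ increase with $k$. They are bounded below by a positive constant that depends only on $q$ and $T$.

Choose $k_0$, independently of $\nu$, such that \eqref{small} holds for $k\ge k_0$ and $4\sum_{k\ge k_0}d_k<\operatorname{dist}(O',\partial O)$. Put $O_{k_0}=O'$, and let $O_{k+1}$ be the $4d_k$-neighbourhood of $O_k$. All these sets lie in $O$. Let $X_k$ be the norm $[y]_{O_k}$ taken with the weight $W_k$. Since $W_k\le W_{k+1}$, inequality \eqref{step} gives
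\[
X_k\le\tfrac12X_{k+1}+C\nu^{-8}A_k\big(\|y(T)\|_O+\bar h\big)+C\nu\|y_0\|_O.
\]
We also have $X_k\le C\nu^{-8}A_k\sup_t\|y(t)\|_O$, so $2^{-k}X_k\to0$. Finally, $\sum_k2^{-k}A_k<\infty$. Multiplying the recursion by $2^{-k}$ and summing over $k\ge k_0$ proves \eqref{est1}.

\emph{Step 6. Proof of {\rm(b)} and {\rm(c)}.} Formula \eqref{Y} holds for any $\chi\in C_c^\infty(V)$ with $V\subset O$ open. By Lemma~\ref{ML}, for $0\le b\le2$,
\[
(1+|\xi|)^bS(\tau,\xi)\le C\tau^{q-1-qb/2},\qquad(1+|\xi|)^be_0(\tau^q|\xi|^2)\le C\tau^{-qb/2}.
\]
Put $\kappa=\min\{q(1-\gamma)/2,\,2q-1-q\gamma\}>0$. For $\gamma'\in\{0,\gamma\}$, the Cauchy--Schwarz inequality and the It\^o isometry yield
\begin{equation}\label{reg}
\E\|\chi y(t)\|_{H^{\gamma'}}^2\le C_\chi\Big(t^{-q\gamma'}\|y_0\|_O^2+\bar h^2+\int_0^t(t-r)^{\kappa-1}\|y(r)\|_V^2dr\Big).
\end{equation}
Choose open sets with $\operatorname{supp}\chi_0\subset V_0\Subset V_1\Subset\dots\Subset V_l\Subset O$, where $l\kappa\ge1$. Apply \eqref{reg} with $\gamma'=0$ to each consecutive pair. The $l$-fold convolution of $\tau^{\kappa-1}$ is bounded on $(0,T)$, so
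\[
\sup_t\|y(t)\|_{V_0}^2\le C\Big(\|y_0\|_O^2+\bar h^2+\int_0^T\|y(r)\|_{V_l}^2dr\Big).
\]
Now use \eqref{est1} with $\nu=1$, and then \eqref{reg} with $\chi=\chi_0$, $V=V_0$, $\gamma'=\gamma$ and $t=T$. This proves (b).

For (c), let $\nu\to0$ in \eqref{est1}. Then $y=0$ almost everywhere on $(0,T)\times O\times\Omega$, and $F=0$, $G=0$ by (H4). Equation \eqref{weak} reduces to $y(t)=y_0$ for every $t$. Hence $y_0=0$, and (c) follows.
\end{proof}

\begin{Corollary}\label{two}
Assume {\rm(H1)--(H3)} with $\mathcal F=0$ and $\mathcal G=0$. Let $O\subset D$ be open, and suppose that, for some $c>0$ and one fixed choice of sign,
\[
\pm\big(g_1(t,x,r)-g_1(t,x,r')\big)(r-r')\ge c(r-r')^2\qquad\text{on }[s_m,T]\times O\times\R^2.
\]
Let $z,z'$ be mild solutions whose controls $\one_\omega u$ and $\one_\omega u'$ agree on $O$. Their histories may differ. If $z(T)=z'(T)$ on $O$ almost surely, then $z=z'$ on $[s_m,T]\times O$. If instead $z(s_m)=z'(s_m)$ on $O$, then, for every $O'\Subset O$,
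\[
\sup_{s_m\le t\le T}\|z(t)-z'(t)\|_{O'}\le C\|z(T)-z'(T)\|_O,
\]
with $C$ independent of the histories and the controls.
\end{Corollary}

\begin{proof}
The difference $z-z'$ is a local solution on $O$ with initial time $s_m$. It satisfies (H4) with $h=0$ and $\Psi(r)=\pm r$. The proof of Theorem~\ref{main} uses only that the $\beta_j$ are independent Brownian motions for the filtration. It therefore applies after a shift of time.
\end{proof}

\section{Approximate Controllability}\label{s5}

\begin{Definition}
Let $\mathcal R(T,\phi)$ be the set of terminal values $z(T)$ of \eqref{sys} over all admissible controls. The system is approximately controllable if $\mathcal R(T,\phi)$ is dense in $L^2(\mathscr F_T;\mathcal Z)$.
\end{Definition}

We keep the boundedness assumption of \cite{HDDT} for the delayed terms and impose it on the impulses. The instantaneous terms may grow linearly.

\begin{Hypothesis}[H5]
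The norms $\|\mathcal F(t,z_t)\|_D$, $\|\mathcal G(t,z_t)\|_D$ and $\|\mathcal K_i(t,z_t)\|_D$ are bounded uniformly in $t$ and $z\in\mathcal X$.
\end{Hypothesis}

\begin{Hypothesis}[H6]
There are a nonempty open set $O\subset D\setminus\omega$, an index $j$, constants $c,C_0>0$, and a $1$-Lipschitz function $\Psi$ with $\Psi(0)=0$, such that
\[
g_j(t,x,r)\Psi(r)\ge cr^2-C_0\qquad\text{on }[s_m,T]\times O\times\R.
\]
\end{Hypothesis}

\begin{Theorem}\label{neg}
Assume {\rm(H1)--(H3)}, {\rm(H5)} and {\rm(H6)}. Then $\mathcal R(T,\phi)$ is nowhere dense in $L^2(\mathscr F_T;\mathcal Z)$. The deterministic targets in its closure form a nowhere dense subset of $\mathcal Z$.
\end{Theorem}

\begin{proof}
We may take $j=1$. For any admissible control, $y=z-Z_m$ is a local solution on $O$ with initial time $s_m$, and with $F=\mathbf F(t,z_t)$ and $G=\mathbf G(t,z_t)$. By (H1) and (H6),
\[
G_1\Psi(y)\ge cy^2-C_0-C(|Z_m|+|\mathcal G|)|y|.
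\]
Hence (H4) holds with $c/2$ in place of $c$ and with $h=C(1+|Z_m|+|\mathcal F|+|\mathcal G|)$. By (H5), both $\bar h$ and $\|y(s_m)\|_O$ are bounded independently of the control.

Fix a nonzero $\chi_0\in C_c^\infty(O)$ and $\gamma\in(0,2-1/q)$. By \eqref{est2}, there is $C$ such that every $X\in\mathcal R(T,\phi)$ satisfies
\begin{equation}\label{obst}
\big(\E\|\chi_0(X-Z_m(T))\|_{H^\gamma}^2\big)^{1/2}\le C\big(1+\|X\|_O\big).
\end{equation}
The left side is lower semicontinuous on $L^2(\mathscr F_T;\mathcal Z)$, so \eqref{obst} holds on the closure of $\mathcal R(T,\phi)$. Choose $v\in\mathcal Z$ with $\chi_0v\notin H^\gamma$. If $X$ is in the closure, then $X+\delta v$ is outside it for every $\delta\ne0$. This proves both assertions.
\end{proof}

We turn to the opposite situation.

\begin{Hypothesis}[H7]
There is $M$ such that $|f(t,x,r)|+|g(t,x,r)|\le M$ for almost every $x\in D\setminus\omega$ and all $(t,r)\in[s_m,T]\times\R$.
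\end{Hypothesis}

\begin{Theorem}\label{pos}
Assume {\rm(H1)--(H3)}, {\rm(H5)} and {\rm(H7)}. Then system \eqref{sys} is approximately controllable.
\end{Theorem}

\begin{proof}
Fix $X\in L^2(\mathscr F_T;\mathcal Z)$, and put $X'=X-Z_m(T)$. Let $0<\varepsilon<\min\{1,T-s_m\}$ and $T_0=T-\varepsilon$. We take $u=0$ up to time $T_0$, which determines $z$ on $[0,T_0]$.

\emph{Step 1. A reference trajectory.} For $t\in[T_0,T]$, the random variable
\[
\bar z(t)=\mathcal T_q(t-s_m)z(s_m)+\int_{s_m}^{T_0}\mathcal S_q(t-r)\big[\mathbf F(r,z_r)\,dr+\mathbf G(r,z_r)\,d\beta\big]
\]
is $\mathscr F_{T_0}$-measurable. Approximate $\E[X'\mid\mathscr F_{T_0}]-\bar z(T)$ by a simple random variable and apply Lemma~\ref{ucp} to each of its values. This gives an $\mathscr F_{T_0}$-measurable, square integrable control $u^*$ on $(T_0,T]$ such that
\[
z^*(t)=\bar z(t)+Z_m(t)+\int_{T_0}^t\mathcal S_q(t-r)\one_\omega u^*(r)\,dr
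\]
satisfies
\begin{equation}\label{ref}
\|z^*(T)-X\|_D\le\varepsilon+\|X'-\E[X'\mid\mathscr F_{T_0}]\|_D.
\end{equation}

\emph{Step 2. Feedback inside $\omega$.} For $\lambda>0$, let $\mathcal P_\lambda=\mathcal P-\lambda\one_\omega$ and $\mathcal S^\lambda(\tau)=\tau^{q-1}e_1(-\tau^q\mathcal P_\lambda)$. We have $I-\tau^q\mathcal P_\lambda\ge\tau^q\lambda\one_\omega$ as quadratic forms. Hence $\one_\omega(I-\tau^q\mathcal P_\lambda)^{-1/2}$ and its adjoint have norm at most $(\tau^q\lambda)^{-1/2}$. By Lemma~\ref{ML},
\begin{equation}\label{gain}
\|\mathcal S^\lambda(\tau)\|_{\rm op}\le C\tau^{q-1},\qquad
\|\mathcal S^\lambda(\tau)\one_\omega\|_{\rm op}\le C\tau^{q-1}\min\{1,(\tau^q\lambda)^{-1/2}\}.
\end{equation}
On $(T_0,T]$, put $z=z^*+v$, where $v$ solves
\[
v(t)=\int_{T_0}^t\mathcal S^\lambda(t-r)\big[\mathbf F(r,z_r)\,dr+\mathbf G(r,z_r)\,d\beta\big].
\]
The contraction argument of Theorem~\ref{wp} applies uniformly in $\lambda$. It gives a solution with $\sup_t\|z(t)\|_D\le C_*$, where $C_*$ does not depend on $\lambda$.

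The operators $\mathcal P_\lambda$ and $\mathcal P$ have the same domain. Lemma~\ref{volt}, applied in an eigenbasis of $\mathcal P_\lambda$ and then in one of $\mathcal P$, shows that
\[
v(t)=\int_{T_0}^t\mathcal S_q(t-r)\big[(-\lambda\one_\omega v+\mathbf F(r,z_r))\,dr+\mathbf G(r,z_r)\,d\beta\big].
\]
Thus $z$ is the mild solution for the admissible control $u=\one_{(T_0,T]}(u^*-\lambda v)$.

\emph{Step 3. The terminal error.} By (H5) and (H7), the terms $\mathbf F-\one_\omega f$ and $\mathbf G-\one_\omega g$ are bounded in $\|\cdot\|_D$, independently of the control. Therefore
\[
\|v(T)\|_D\le C\varepsilon^{q-1/2}+C(1+C_*)\Big(\int_0^\varepsilon\|\mathcal S^\lambda(\tau)\one_\omega\|_{\rm op}^2d\tau\Big)^{1/2},
\]
with $C$ independent of $\varepsilon$, $u^*$ and $\lambda$. By \eqref{gain} and dominated convergence, the last term is at most $\varepsilon$ for large $\lambda$.

The noises have continuous paths, so $\mathscr F_T$ is generated by $\bigcup_{t<T}\mathscr F_t$. By martingale convergence, the right side of \eqref{ref} tends to zero with $\varepsilon$. Hence $\|z(T)-X\|_D$ can be made arbitrarily small.
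\end{proof}

\begin{Corollary}\label{iff}
Assume {\rm(H1)--(H3)} and {\rm(H5)}. Suppose that $\partial\omega$ has measure zero and that $f$ is bounded on $[0,T]\times(D\setminus\omega)\times\R$. Let $g_j(t,x,r)=b_j(x)g_0(r)$, where the $b_j$ are continuous, $\sup_D\sum_jb_j^2<\infty$, and $g_0$ is Lipschitz with
\[
\liminf_{|r|\to\infty}|g_0(r)|/|r|>0.
\]
Then \eqref{sys} is approximately controllable if and only if every $b_j$ vanishes on $D\setminus\overline\omega$. Otherwise, $\mathcal R(T,\phi)$ is nowhere dense.
\end{Corollary}

\begin{proof}
If all the $b_j$ vanish on $D\setminus\overline\omega$, then (H7) holds and Theorem~\ref{pos} applies. Otherwise, some $\pm b_j$ has a positive lower bound on a ball $O\subset D\setminus\overline\omega$. Since $g_0(r)(g_0(r)-g_0(0))\ge\frac12g_0(r)^2-\frac12g_0(0)^2$, hypothesis (H6) holds with $\Psi=\pm(g_0-g_0(0))/\operatorname{Lip}(g_0)$. Theorem~\ref{neg} then applies.
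\end{proof}

\section{Example}\label{s6}

Let $D=(0,\pi)$, let $\omega\Subset D$ be an open interval, and let $b\in\R$. Consider
\begin{equation}\label{ex}
\begin{cases}
{}^cD_t^qz=z_{xx}+\one_\omega u+bz\dfrac{d\beta_1}{dt}+\sigma(t)\dfrac{d\mathcal B^{\hat H}}{dt},& 0<t\le T,\\
z(t,0)=z(t,\pi)=0,\qquad z(0)=z^0\in L^2(0,\pi).
\end{cases}
\end{equation}
By Corollary~\ref{iff}, this system is approximately controllable if and only if $b=0$. The answer does not depend on $T$, $\sigma$, $\hat H$ or $q\in(1/2,1)$. It is unchanged if one adds delay and impulse terms that satisfy (H2) and (H5).

From now on let $\sigma=0$. Suppose that $b\ne0$ and that there are controls $u_k$ with $z_k(T)\to0$ in mean square. In \eqref{est1}, let first $k\to\infty$ and then $\nu\to0$. This gives $z_k\to0$ in $L^2((0,T)\times O'\times\Omega)$ for every $O'\Subset D\setminus\overline\omega$. Integrating \eqref{weak} in time, we find $z^0=0$ on $D\setminus\overline\omega$. Thus an initial state that is nonzero outside $\overline\omega$ cannot be steered arbitrarily close to zero.

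Now let $b\ne0$ and $u=0$, and let $O\subset D$ be any open interval. The random function $z(T)|_O$ determines $z^0$ on all of $D$. Indeed, if $z(T)=0$ on $O$, then $z=0$ on $[0,T]\times O$ by Corollary~\ref{two}. Hence $\mathcal T_q(t)z^0=\E z(t)$ vanishes on $O$, and $z^0=0$ by Lemma~\ref{ucp}.

The example also shows that Theorem~\ref{main}(c) needs both the noise and the memory.
\begin{enumerate}
\item[i.] Let $b=0$ and $u=0$, and let $O\Subset D$. Take a nonzero $v\in C_c^\infty(D\setminus\overline O)$. By Lemma~\ref{ML}, $z^0=\mathcal T_q(T)^{-1}v$ belongs to $\mathcal Z$. Then $z(T)=0$ on $O$, but $z$ does not vanish on $(0,T)\times O$, by Lemma~\ref{ucp}.
\item[ii.] Let $q=1$ and $b\ne0$. Then \eqref{ex} is null controllable and approximately controllable \cite{Lu}. Steering to zero a state that is nonzero on $O=D\setminus\overline\omega$ produces a nonzero local solution on $O$ that vanishes at time $T$.
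\end{enumerate}

\section{Conclusions}\label{s7}

For $1/2<q<1$, memory and nondegenerate multiplicative noise together make the backward problem for the heat equation local. Under (H4) with $h=0$, the terminal state on an open set determines the past on that set. In the class of Corollary~\ref{iff}, this settles the question raised in \cite{HDDT}: approximate controllability persists exactly when the control region covers the linearly growing part of the noise.

Two cases are not covered. The first is a noise coefficient that is unbounded but sublinear outside $\omega$. The second is an unbounded delay term, such as the linear one in the example of \cite{HDDT}, for which the pointwise bound in (H4) fails. It would also be of interest to extend Theorem~\ref{main} to elliptic operators with variable leading coefficients.

\end{document}
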